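# Realizable and Agnostic Quantum Distribution Learning Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka, Hsieh and Morimae characterized two kinds of hardness of quantum distribution learning. Average-case hardness of proper learning is equivalent to one-way puzzles (OWPuzzs), and hardness of agnostic learning in KL divergence is equivalent to $\mathbf{PP}\neq\mathbf{BQP}$. Two problems in between were left uncharacterized: worst-case proper learning, where the data come from the model, and agnostic learning in statistical distance, where the data are arbitrary. We ask whether the second is harder than the first, and show that it is not. Both are hard if and only if $\mathbf{PromiseQCMA}\neq\mathbf{PromiseBQP}$ or non-uniform infinitely-often OWPuzzs exist. Moreover, worst-case hardness against learners with an oracle for the second level of the quantum-classical polynomial hierarchy already yields such puzzles. For classical learners, both problems are easy if and only if $\mathbf{NP}\subseteq\mathbf{BPP}$ and $\mathbf{SampBQP}=\mathbf{SampBPP}$.

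Our main tool is an agnostic learner for classical samplers that needs only an $\mathbf{NP}$ oracle. The previous bound was $\Sigma_3^{\mathbf P}$. The learner is simultaneously optimal in its oracle, its sample complexity, and its approximation factors (3 proper, 2 improper). Finally, we give a classical oracle relative to which agnostic learning is easy in statistical distance and hard in KL divergence.

## 1 Introduction

In quantum distribution learning, a known quantum circuit $\mathcal D$ maps a parameter $z\in\{0,1\}^n$ to a distribution $\mathcal D(z)$ on classical strings. The learner sees samples from a target $\mathcal T$ and looks for a parameter that explains them. In the *realizable* problem, $\mathcal T=\mathcal D(z)$ for an arbitrary unknown $z$. In the *agnostic* problem, $\mathcal T$ is unrestricted, and the learner competes with
$$\mathsf{Opt}:=\min_z\mathsf{SD}(\mathcal T,\mathcal D(z)).$$

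Hiroka, Hsieh and Morimae [HHM25] placed the hardness of both problems between the existence of OWPuzzs [KT24] and $\mathbf{PP}\neq\mathbf{BQP}$. They considered the realizable problem, which they call worst-case proper learning, as a possible step toward basing OWPuzzs on $\mathbf{PP}\ne\mathbf{BQP}$. They used the agnostic problem as an assumption for quantum advantage. Between the two problems they record only the trivial implication.

There is reason to expect a gap. An agnostic target need not have a short description, and a realizable learner may behave arbitrarily on it. Even for classical samplers, maximum likelihood solves the realizable problem with an $\mathbf{NP}$ oracle, whereas the agnostic learner of [HHM25] uses a $\Sigma_3^{\mathbf P}$ oracle. This suggests the following question.

> *Is agnostic quantum distribution learning computationally harder than realizable quantum distribution learning?*

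### 1.1 Our Results

We call an agnostic learner *optimal* if, from $O((n+\log(1/\delta))/\epsilon^2)$ samples and with probability $1-\delta$, it finds both a parameter with error at most $3\mathsf{Opt}+\epsilon$ and an unrestricted sampler with error at most $2\mathsf{Opt}+\epsilon$. For general finite classes and sample sizes independent of the domain, even unbounded learners cannot improve either factor or the sample bound [CDSS14, BKM19, AACS26, KST26].

**Realizable and agnostic learning.** Our main result answers the question and identifies the common source of hardness.

**Theorem 1.1.** *For quantum families, the following are equivalent.*

1. *There is a QPT realizable learner.*
2. *There is a QPT agnostic learner.*
3. *There is a QPT optimal agnostic learner.*
4. *$\mathbf{PromiseQCMA}=\mathbf{PromiseBQP}$, and non-uniform io-OWPuzzs do not exist.*

The theorem concerns learning all polynomial-size families, as in [HHM25]. It is not a reduction for each family separately.

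**From worst-case to average-case hardness.** A non-uniform io-OWPuzz is a single sequence of polynomial-size samplers that defeats all polynomial-size circuits on a fixed infinite set of lengths. Thus Theorem 1.1 says that worst-case hardness of learning is either $\mathbf{QCMA}$-hardness or cryptographic average-case hardness. The next statement assumes no collapse.

**Theorem 1.2.** *If no PPT algorithm with a $\mathbf{QC\Sigma}_2$ oracle is an agnostic learner for quantum families, then non-uniform io-OWPuzzs exist. The same holds with "realizable" in place of "agnostic".*

Here $\mathbf{QC\Sigma}_2$ is the second level of the quantum-classical polynomial hierarchy [GSS+18]. We do not know how to make the resulting puzzles uniform.

**Classical samplers.** The next theorem drives the proof of Theorem 1.1. It also settles a question in a footnote of [HHM25], namely whether their $\Sigma_3^{\mathbf P}$ bound is optimal.

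**Theorem 1.3.** *Classical families have an optimal agnostic learner that runs in PPT with an $\mathbf{NP}$ oracle. Conversely, realizable learning of classical families is $\mathbf{NP}$-hard under randomized reductions.*

**Quantum advantage.** It is shown in [HHM25] that hardness of agnostic learning against $\mathrm{PPT}^{\Sigma_3^{\mathbf P}}$ implies sampling advantage. We weaken this assumption, and we prove that classical learning implies classical simulation.

**Theorem 1.4.** *If quantum families have no $\mathrm{PPT}^{\mathbf{NP}}$ agnostic learner, then $\mathbf{SampBQP}\neq\mathbf{SampBPP}$. Moreover, the following are equivalent.*

1. *Quantum families have a PPT realizable learner.*
2. *Quantum families have a PPT optimal agnostic learner.*
3. *$\mathbf{NP}\subseteq\mathbf{BPP}$ and $\mathbf{SampBQP}=\mathbf{SampBPP}$.*

**Statistical distance and KL divergence.** Our equivalence cannot be extended to KL divergence by a relativizing proof.

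**Theorem 1.5.** *There is a classical oracle relative to which $\mathbf P=\mathbf{NP}$, $\mathbf{SampBQP}=\mathbf{SampBPP}$, and $\mathbf{PP}\neq\mathbf{BQP}$. Relative to it, quantum families have a PPT optimal agnostic learner in statistical distance, while agnostic learning in KL divergence is hard for QPT.*

The barrier in [HHM25] against deriving hardness in statistical distance from $\mathbf{PP}\neq\mathbf{BQP}$ concerns classical black-box reductions. Theorem 1.5 excludes every relativizing proof, including quantum ones.

In the notation of [HHM25], where each abbreviation denotes hardness, the picture is now
$$\text{OWPuzzs}\Leftrightarrow\text{avePQDL}\ \Rightarrow\ \underbrace{\text{worPQDL}\Leftrightarrow\text{AgoQDL}_{\rm SD}}_{\text{Theorem 1.1}}\ \Rightarrow\ \text{AgoQDL}_{\rm KL}\Leftrightarrow\mathbf{PP}\neq\mathbf{BQP}.$$

### 1.2 Related Works

**Hypothesis selection.** Factor 3 is due to Yatracos [Yat85]. Factor 2, and the strategy of finding a distribution that is as close to every hypothesis as the target is, are due to Bousquet, Kane and Moran [BKM19]. Its sample complexity was made nearly optimal in [BBE+21] and optimal in [KST26, AAC+26]. We claim no new statistical bound. Our outer loop, multiplicative weights with one sample per round, is as in [KST26].

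The algorithms of [KST26, AAC+26, Zou26] use weighted quantiles and take time at least linear in the number of hypotheses, which is $2^n$ here. Our contribution is an update rule that an $\mathbf{NP}$ oracle can carry out in polynomial time.

**Pseudoentropy and puzzles.** Lemma 4.1 adapts the pseudoentropy argument of Vadhan and Zheng [VZ12] and the hashing of [HILL99]. Such tools were brought to OWPuzzs in [KT24, CGG24]. We include a proof because we need a particular order of quantifiers. Classical results that derive cryptography from worst-case assumptions typically give only auxiliary-input primitives, whose hard instances may depend on the adversary [OW93].

**Oracle separations.** Wang [Wan26] gives an oracle with $\mathbf{PromiseP}=\mathbf{PromiseQMA}$ and $\mathbf{PP}\neq\mathbf P$. That statement alone does not make learning easy, since quantum cryptography can survive such collapses [Kre21, Cak26]. The oracles of [AC17, CMY26] have $\mathbf{SampBQP}=\mathbf{SampBPP}$, but they keep $\mathbf{NP}$, and hence learning, hard. Theorem 1.5 needs both collapses at once. Its proof follows the quantum random restriction method of [AIK22], and Lemma 5.1 is closely related to the switching arguments of [Cak26, Wan26] and the patching lemma of [CMY26].

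### 1.3 Technical Overview

**Proof of Theorem 1.3.** A prover can certify lower bounds on the probabilities of a classical sampler [GS86], but is not known to be able to certify upper bounds. So an $\mathbf{NP}$ oracle can search or sample over hypotheses $q$ as long as their score is *monotone* in the numbers $q(x)$.

We maintain a guess $Q$ and move it toward a hypothesis $q$ by taking the pointwise median of $Q$, $q$ and $(1+\eta)Q$. The score of $q$ is the gain of this move at a sample, minus the mass that it adds. The subtracted term appears to destroy monotonicity. However,
$$-\operatorname{med}(Q,q,(1+\eta)Q)=\min(Q,q)+\max((1+\eta)Q,q)-(2+\eta)Q-q. \tag{1}$$
After summing over $x$, the only term that decreases in $q$ becomes the constant $-1$. (Using a known total to turn lower bounds into upper bounds is a familiar device; see [BT06].)

**Proof of Theorems 1.1, 1.2 and 1.4.** A realizable learner finds $\mathbf{QCMA}$ witnesses and distinguishes far samplers. The second ability implies that every quantum sampler has small next-bit predictors, and the first lets us find them. The predictors define a nearby family whose probabilities can be estimated at *every* point, including points that the original samplers almost never produce. This allows arbitrary targets, and the algorithm of Theorem 1.3 applies. If the learner is classical, the predictors can be evaluated classically, which gives a classical sampler.

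**Proof of Theorem 1.5.** The oracle contains answers to satisfiability and sampling problems about its own shorter strings. Random restrictions turn these answers into shallow decision trees, so they do not help to compute parity.

## 2 Preliminaries

### 2.1 Basic Notations

PPT and QPT mean probabilistic and quantum polynomial time. $\mathsf{SD}$ is statistical distance, and $a_+=\max(a,0)$. For a nonnegative function $Q$ on a finite set, we write $|Q|=\sum_xQ(x)$ and $Q(f)=\sum_xQ(x)f(x)$.

A *sampler* is a randomized or quantum circuit with classical output. The size of a circuit is its description length, which also bounds its number of wires. Quantum circuits use a fixed finite universal gate set containing Hadamard and Toffoli. A *family* is a sampler $\mathcal D$ with input $z\in\{0,1\}^n$ and output in $\{0,1\}^m$. Its size is $|\mathcal D|$.

### 2.2 Lemmas

We use standard concentration bounds, Pinsker's inequality, the minimax theorem, the leftover hash lemma, and the following facts.

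**Lemma 2.1 (Set lower bounds [GS86]).** *For a threshold $K$ and unary $k$, there is a polynomial-time two-message public-coin protocol in which Merlin replies with a list of strings. If he may use the members of a set of size at least $K$, he can pass with high probability. If he is confined to a fixed set of size at most $(1-1/k)K$, he fails with high probability.*

**Lemma 2.2.** *Suppose that two processes start from the same random input and generate bits one at a time, with conditional probabilities $\pi_i$ and $\hat\pi_i$. Their statistical distance is at most $\sum_i\mathbb E|\pi_i-\hat\pi_i|$, where expectations are over the first process.*

This follows by coupling the processes until their first disagreement.

**Lemma 2.3 ([BBBV97]).** *Let $\mathcal A$ make $T$ quantum queries, and let $w_u(i)$ be its average query magnitude on coordinate $i$ when run on $u$, so that $\sum_iw_u(i)\le1$. If $u$ and $y$ differ only inside $J$, then $\mathsf{SD}(\mathcal A^u,\mathcal A^y)\le2T\sqrt{w_u(J)}$.*

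**Lemma 2.4 ([Hås86]).** *Leave each variable of a width-$w$ DNF free with probability $p$, and otherwise set it uniformly at random. The restricted formula has decision tree depth at least $d$ with probability at most $(O(pw))^d$.*

### 2.3 Complexity Classes

$\mathbf{SampBQP}$ and $\mathbf{SampBPP}$ consist of the sampling problems solvable to distance $\epsilon$ in quantum and classical time, respectively, polynomial in the input length and $1/\epsilon$.

A $\mathbf{QC\Sigma}_2$ oracle receives $v$, $1^k$, and a quantum circuit whose acceptance probability on classical inputs is $V(h,y)$. It distinguishes $\min_h\max_yV(h,y)\le v$ from $\min_h\max_yV(h,y)\ge v+1/k$. Its answers outside this promise are arbitrary.

### 2.4 Cryptographic Primitives

**Definition 2.5 (Non-uniform io-OWPuzz).** This consists of an infinite set $\Lambda\subseteq\mathbb N$ and, for $\lambda\in\Lambda$, polynomial-size quantum samplers $\mathsf{Samp}_\lambda\to(\mathsf{puzz},\mathsf{ans})$ and arbitrary predicates $\mathsf{Vrfy}_\lambda$. Along $\Lambda$ we require the following.

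- *Correctness:* $\mathsf{Vrfy}_\lambda$ accepts the sampled pair with probability $1-\mathsf{negl}(\lambda)$.
- *Security:* for all polynomial-size quantum circuits $\{\mathcal A_\lambda\}$, it accepts $(\mathsf{puzz},\mathcal A_\lambda(\mathsf{puzz}))$ with probability $\mathsf{negl}(\lambda)$.

Both the sampler and the adversary thus have polynomial-length classical advice.

### 2.5 Learning Tasks

**Definition 2.6.** A learner receives a family $\mathcal D$ and independent samples from $\mathcal T$.

- A *realizable learner* runs in time $\mathrm{poly}(|\mathcal D|)$. Whenever $\mathcal T=\mathcal D(z)$, it outputs $h$ with $\mathsf{SD}(\mathcal T,\mathcal D(h))\le1/4$ with probability at least $3/4$.
- An *agnostic learner* also receives $\epsilon,\delta\in(0,1/2)$ and runs in time $\mathrm{poly}(|\mathcal D|,1/\epsilon,1/\delta)$. For every $\mathcal T$, it outputs $h$ with $\mathsf{SD}(\mathcal T,\mathcal D(h))\le3\mathsf{Opt}+\epsilon$ with probability at least $1-\delta$.
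- An agnostic learner is *optimal* if it uses $O((n+\log(1/\delta))/\epsilon^2)$ samples and time $\mathrm{poly}(|\mathcal D|,1/\epsilon,\log(1/\delta))$, and on success also outputs a sampler $S$ with $\mathsf{SD}(\mathcal T,S)\le2\mathsf{Opt}+\epsilon$. The sampler may use the same kind of gates as the learner, including oracle gates.

*Remark.* In [HHM25], hardness is defined for a uniform family and fixed inverse-polynomial $\epsilon,\delta$. With targets read as arbitrary sequences of distributions, the formulations agree. To see this, use the universal family that maps a padded pair $(\mathcal D,z)$ to $(\mathcal D,x)$ with $x\gets\mathcal D(z)$, and attach $\mathcal D$ to each sample. Any hypothesis at distance less than 1 must name the same $\mathcal D$. By Theorem 1.1, fixing constant parameters in the realizable task loses nothing.

## 3 Agnostic Distribution Learning with an NP Oracle

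We treat two settings together.

- In the *classical setting*, Arthur is PPT, and "efficient" means $\mathrm{PPT}^{\mathbf{NP}}$.
- In the *quantum setting*, we assume $\mathbf{PromiseQCMA}=\mathbf{PromiseBQP}$. Arthur's final test is QPT, all messages are classical, and "efficient" means QPT.

In both settings, a promise problem with a two-message Arthur–Merlin protocol is efficiently decidable: sample Arthur's coins and ask whether a convincing reply exists.

**Definition 3.1.** A function $F$ with values $F(w)\in\{0\}\cup[2^{-\mathrm{poly}(|w|)},2^{\mathrm{poly}(|w|)}]$ is *certifiable* if there is a two-message Arthur–Merlin protocol on inputs $(w,v,1^k)$, with $v>0$ rational, that is complete when $F(w)\ge v$ and sound when $F(w)\le e^{-1/k}v$.

**Theorem 3.2.** *Let distributions $\{q_b\}_{b\in\{0,1\}^n}$ on $\{0,1\}^m$ be described by a string $w$, where $n,m\le|w|$. If $(w,b,x)\mapsto q_b(x)$ is certifiable, then these distributions have an efficient optimal agnostic learner.*

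*Proof of Theorem 1.3.* The probabilities of a classical family are certifiable, by Lemma 2.1 applied to the set of coins that produce $x$. So Theorem 3.2 applies.

For hardness, given a formula $\psi$, let $\mathcal D(z)$ output $\psi(z)$, and give the learner samples that all equal 1. If $\psi$ is satisfiable, the learner returns a satisfying assignment with probability at least $3/4$. ∎

### 3.1 Properties of Certifiable Functions

**Lemma 3.3.** *Let $F$ be certifiable, and let $\ell,s,K\ge1$ be polynomially bounded.*

1. *The sum and the maximum of $F(w,y)$ over $y\in\{0,1\}^\ell$ are certifiable.*
2. *Let $\Phi_w$ be nondecreasing in each argument and satisfy $\Phi_w(\lambda u)\le\lambda^K\Phi_w(u)$ for $\lambda\ge1$. Suppose that it can be evaluated in polynomial time to any inverse-polynomial relative error. Then $\Phi_w(F(w,1),\dots,F(w,s))$ is certifiable, provided that it satisfies the range condition of Definition 3.1.*
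3. *One can efficiently estimate $F$ within $e^{\pm1/k}$, and maximize $F(w,\cdot)$ within that factor, with exponentially small failure probability. If $F(w,\cdot)$ is not identically zero, one can also efficiently sample within distance $1/k$ of the distribution proportional to it.*

*Proof.* After repetition, one random string is good, with overwhelming probability, for all claims of a given polynomial length. Hence Merlin may choose which claims to prove after seeing it.

For a maximum, Merlin names $y$. For the claim $\sum_yF(w,y)\ge v$, put $\kappa=1/(10k)$ and $\Delta=\kappa v2^{-\ell}$. Among pairs $(y,i)$ with $1\le i\le\lceil v/\Delta\rceil$, let
$$A^-=\{(y,i):F(w,y)\ge i\Delta\},\qquad A^+=\{(y,i):F(w,y)>e^{-\kappa}i\Delta\}.$$
If the sum is at least $v$, then $|A^-|\ge(1-\kappa)v/\Delta$. If it is at most $e^{-1/k}v$, then $|A^+|\le e^{-9\kappa}v/\Delta$. Run Lemma 2.1, requiring a proof of $F(w,y)\ge i\Delta$ for each listed pair. Merlin can use every pair in $A^-$ and none outside $A^+$. This proves item 1.

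For item 2, put $\kappa=1/(10kK)$. Merlin sends rationals $u_i\in[e^{-\kappa}F(w,i),F(w,i)]$ and proves each nonzero lower bound with gap $e^{-\kappa}$. Arthur compares $\Phi_w(u)$ with $e^{-1/(2k)}v$. An honest Merlin loses a factor of at most $e^{\kappa K}$, and a cheating Merlin gains at most that factor.

For item 3, estimate $F$ by testing polynomially many thresholds in geometric progression, and return 0 if all are rejected. To maximize or sample, choose $y$ bit by bit, using estimates of the maxima or sums over the extensions of each prefix. ∎

### 3.2 Proof of Theorem 3.2

Set
$$\eta=1/\lceil41/\epsilon\rceil,\qquad\gamma=\eta^2,\qquad t=\lceil2(n+\ln(8/\delta))/\eta^2\rceil.$$
In particular, $n/\eta\le\eta t/2$. Let $\phi(u)=(\operatorname{med}(1,u,1+\eta)-1)/\eta$, which takes values in $[0,1]$.

The learner maintains nonnegative functions $Q_j$, starting from $Q_1=2^{-n}\sum_bq_b$. They all have the same support, which contains the support of every $q_b$. Define
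$$f_{j,b}(x)=\phi\big(q_b(x)/Q_j(x)\big),$$
with the convention $\phi(0/0)=0$. Then
$$Q_j\,(1+\eta f_{j,b})=\operatorname{med}(Q_j,q_b,(1+\eta)Q_j). \tag{2}$$

**The learner.** For $j=1,\dots,t$:

1. Draw $b_j$ from a distribution within distance $\eta$ of $\mu_j$, where $\mu_j(b)\propto\exp(\eta\sum_{i<j}g_i(b))$.
2. Receive $x_j\gets\mathcal T$, and compute an estimate $a_j$ of $Q_j(x_j)$ within $e^{\pm\gamma}$. This defines, for every $b$,
$$g_j(b)=\phi(q_b(x_j)/a_j)-Q_j(f_{j,b}).$$
3. Let $R_j=Q_j(1+\eta f_{j,b_j})$. Compute an estimate $Z_j\in[1/2,2]$ of $|R_j|$ within $e^{\pm\gamma}$, and let $Q_{j+1}=R_j/Z_j$.

Finally, let $\bar Q=\frac1t\sum_{j\le t}Q_j$ and $Q=\bar Q/|\bar Q|$. Output a sampler $S$ within distance $\eta$ of $Q$, and an $h$ that maximizes $\sum_x\min(q_h(x),\bar Q(x))$ within a factor $e^{-\eta}$.

The learner stores only the values $b_j,x_j,a_j,Z_j$. Correct estimates ensure $|Q_j|\in[e^{-\gamma},e^\gamma]$.

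**Efficiency.** The function $Q_1$ is certifiable by Lemma 3.3(1). By (2), $Q_j(x)$ is a nondecreasing, degree-one homogeneous, polynomial-time function of
$$Q_1(x),\ q_{b_1}(x),\dots,q_{b_{j-1}}(x),$$
with the stored $Z_i$ as constants. A single application of Lemma 3.3(2) therefore makes $Q_j(x)$ certifiable. The same holds for $R_j(x)$ and $\bar Q(x)$. Items 1–3 of the lemma now implement everything except step 1.

For step 1, define the certifiable function
$$M_i(b)=\sum_x\Big[\min(Q_i(x),q_b(x))+\max((1+\eta)Q_i(x),q_b(x))\Big]\le4.$$
Summing (1) over $x$ and using (2) gives
$$-\eta Q_i(f_{i,b})=M_i(b)-1-(1+\eta)|Q_i|.$$
The last two terms do not depend on $b$. Therefore
$$\mu_j(b)\ \propto\ \exp\sum_{i<j}\Big(\eta\,\phi(q_b(x_i)/a_i)+\min(M_i(b),4)\Big),$$
where the $\phi$-term is omitted if $a_i=0$. This expression is nondecreasing in the certifiable values $q_b(x_i)$ and $M_i(b)$. As functions of $\ln u$, the maps $\eta\phi(u)$ and $\min(u,4)$ are $(1+\eta)$-Lipschitz and 4-Lipschitz. So Lemma 3.3(2) applies with $K=6t$, and Lemma 3.3(3) implements step 1.

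The closure operations are nested only to constant depth, so the running time is polynomial.

**Correctness.** Give each of the $2t$ estimates and the final maximization failure probability at most $\delta/(10t)$. In the analysis, replace any incorrect result by a correct one. This changes the run with probability at most $3\delta/10$.

Put
$$G_j(b)=\mathcal T(f_{j,b})-Q_j(f_{j,b}).$$
Since $f_{j,b}$ vanishes unless $q_b>Q_j$, we have $Q_j(f_{j,b})\le1$. Thus $g_j$ and $G_j$ take values in $[-1,1]$. We use two claims, whose proofs follow the main argument.

**Claim 3.4.** $\sum_jG_j(b_j)\le6.5\,\eta t$.

**Claim 3.5.** *With probability at least $1-3\delta/8$, every $b$ satisfies $\sum_jG_j(b)\le17\eta t$.*

Pointwise, $(q_b-Q_j)_+\le(q_b-Q_j)f_{j,b}+\eta Q_j$. Hence
$$|(q_b-Q_j)_+|\le q_b(f_{j,b})-Q_j(f_{j,b})+2\eta\le\mathsf{SD}(q_b,\mathcal T)+G_j(b)+2\eta.$$
Convexity and Claim 3.5 give, for every $b$,
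$$1-\sum_x\min(q_b(x),\bar Q(x))=|(q_b-\bar Q)_+|\le\mathsf{SD}(q_b,\mathcal T)+19\eta.$$
The middle expression differs from $\mathsf{SD}(q_b,Q)$ by at most $\big||\bar Q|-1\big|\le\eta$. So, for an optimal $b^*$,
$$\mathsf{SD}(q_{b^*},Q)\le\mathsf{Opt}+20\eta,\qquad\mathsf{SD}(q_h,Q)\le\mathsf{Opt}+21\eta.$$
The triangle inequality yields $\mathsf{SD}(\mathcal T,S)\le2\mathsf{Opt}+21\eta$ and $\mathsf{SD}(\mathcal T,q_h)\le3\mathsf{Opt}+41\eta$, as required.

*Proof of Claim 3.4.* Write $f_j=f_{j,b_j}$. We have $Z_j\ge e^{-2\gamma}$, $R_j\le\max(Q_j,q_{b_j})$, and $q_{b_j}\le2^nQ_1$. By induction, $Q_{t+1}\le e^{2\gamma t}2^nQ_1$. Taking logarithms on the support of $Q_1$ gives
$$\sum_j\big(\ln(1+\eta f_j(x))-\ln Z_j\big)\le n+2\gamma t.$$
The same bound holds outside the support, where every $f_j$ vanishes. Now use
$$\ln(1+\eta f_j)\ge\eta f_j-\eta^2,\qquad\ln Z_j\le\gamma+|R_j|-1\le3\gamma+\eta Q_j(f_j).$$
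For every $x$, we obtain $\sum_j(f_j(x)-Q_j(f_j))\le n/\eta+6\eta t$. Average over $x\gets\mathcal T$. ∎

*Proof of Claim 3.5.* Let $W_j=\sum_b\exp(\eta\sum_{i<j}g_i(b))$. Then $W_{j+1}/W_j\le\exp(\eta\mu_j(g_j)+\eta^2)$ and $W_1=2^n$. Hence, for every $b$,
$$\sum_jg_j(b)\le\sum_j\mu_j(g_j)+1.5\,\eta t.$$

The Lipschitz bound on $\phi$ gives $|\phi(q_b(x_j)/a_j)-f_{j,b}(x_j)|\le2\eta$. The objects $f_{j,b}$, $G_j$ and $\mu_j$ are fixed before round $j$. Also, the conditional mean of $G_j(b_j)$ is within $2\eta$ of $\mu_j(G_j)$. By Azuma's inequality, each of
$$\sum_jG_j(b)\le\sum_jg_j(b)+3\eta t\quad\text{(for a fixed }b),$$
$$\sum_j\mu_j(g_j)\le\sum_j\mu_j(G_j)+3\eta t,\qquad\sum_j\mu_j(G_j)\le\sum_jG_j(b_j)+3\eta t$$
fails with probability at most $e^{-\eta^2t/2}$. The total failure probability is at most $(2^n+2)e^{-n}\delta/8\le3\delta/8$. Adding the four inequalities and Claim 3.4 proves the claim, and with it Theorem 3.2. ∎

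## 4 Worst-Case Hardness of Quantum Distribution Learning

### 4.1 Quantum Learners

We derive Theorem 1.1 from three lemmas.

**Lemma 4.1.** *The following are equivalent.*

- **(N)** *Non-uniform io-OWPuzzs do not exist.*
- **(D)** *There is a constant $c$ such that, for every $s\ge2$, any two quantum samplers of size at most $s$ and distance at least $1/2$ are distinguished with advantage $s^{-c}$ by a quantum circuit of size at most $s^c$.*
- **(P)** *There is a polynomial $p$ with the following property. Let a quantum sampler of size $s$ output $(X,B)$, where $B$ is a bit, and let $\pi(x)=\Pr[B=1\mid X=x]$. For every $k$, some quantum circuit of size at most $p(s,k)$ has acceptance probability $a(x)$ satisfying $\mathbb E|a(X)-\pi(X)|\le1/k$.*

**Lemma 4.2.** *A QPT realizable learner for quantum families implies (D) and $\mathbf{PromiseQCMA}=\mathbf{PromiseBQP}$.*

**Lemma 4.3.** *Assume (P) and $\mathbf{PromiseQCMA}=\mathbf{PromiseBQP}$. There is a QPT algorithm $\mathsf{Next}(\mathcal D,z,1^k,u)$ that outputs each bit value with probability at least $1/(5mk)$ and has the following property. For every quantum family $\mathcal D$ and every $z$, the distribution $q_z$ obtained by repeatedly extending the prefix $u$ with $\mathsf{Next}$ satisfies $\mathsf{SD}(q_z,\mathcal D(z))\le1/k$.*

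*Proof of Theorem 1.1.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Lemmas 4.1 and 4.2 give $1\Rightarrow4$.

Assume item 4, so that (P) holds. Apply Lemma 4.3 with $k=\lceil5/\epsilon\rceil$. For every $z$ and $x$, the number $q_z(x)$ is a product of $m$ output probabilities of $\mathsf{Next}$, each at least $1/(5mk)$. Repeated sampling estimates it in QPT to any inverse-polynomial relative error. It is therefore certifiable in the quantum setting, without any help from Merlin.

Run Theorem 3.2 on $\{q_z\}$ with accuracy $\epsilon/5$. Passing from $q_z$ back to $\mathcal D(z)$ changes both $\mathsf{Opt}$ and the error of $h$ by at most $\epsilon/5$. This proves item 3. ∎

*Proof of Lemma 4.1.*

**(N) implies (D).** Suppose that (D) fails. For each $c$, choose a violating pair $P_0,P_1$ with size bound $s_c$. There are finitely many pairs of any bounded size, and each has some distinguisher, so $s_c\to\infty$. Pass to a strictly increasing subsequence, and let $\Lambda=\{s_c\}$.

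For $\lambda=s_c$, the answer is a uniform $b\in\{0,1\}^\lambda$. The puzzle consists of $\lambda$ samples from $P_{b_i}$ for each $i$. The verifier decodes every block by an optimal statistical test and accepts only the decoded string. By Hoeffding's inequality, this string is $b$ except with negligible probability.

Fix a polynomial-size adversary, and replace the $\lambda^2$ samples one at a time by samples from $P_0$. For large $c$, each replacement changes its probability of outputting $b$ by at most $\lambda^{-c}$, since $b$ and the other samples can be hardwired into a distinguisher. At the end, that probability is at most $2^{-\lambda}$. Its success probability is thus at most $\lambda^{2-c}+\mathsf{negl}(\lambda)$, which is negligible along $\Lambda$. So (N) fails.

**(P) implies (N).** Given a puzzle, generate an answer bit by bit with the circuits from (P). By Lemma 2.2, polynomial-size circuits bring the resulting pair within distance $1/3$ of an honest pair. It is accepted with probability at least $2/3-\mathsf{negl}(\lambda)$.

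**(D) implies (P).** Entropies and logarithms in this part are in base 2. Let $H=H(B|X)$ and $\alpha=1/(4k^2)$. If $H+2\alpha>1$, the constant predictor $1/2$ works by Pinsker's inequality. Otherwise, let $\mathcal K$ be the set of conditional laws of a bit $B'$ given $X$ with $H(B'|X)\ge H+2\alpha$. This set is nonempty, compact and convex.

*Step 1: a distinguisher.* Take $r$ independent copies, let $\ell=\lceil r(H+\alpha)\rceil$, and let $M$ be a uniform $\ell\times r$ matrix over $\mathbb F_2$. Consider
$$P_{B'}=(X^r,M,MB'^{\,r}),\qquad P_U=(X^r,M,U_\ell).$$
For every conditional law $B'$, the variable $-\log\Pr[B'|X]$ exceeds $u$ with probability at most $2^{1-u}$. By Bernstein's inequality, its average over $r$ copies is within $\alpha/2$ of $H(B'|X)$ except with probability $2e^{-\Omega(\alpha^2r)}$. The constant is absolute. This has two consequences.

- Up to that error, $B^r$ lies in a set of size at most $2^{r(H+\alpha/2)}$ determined by $X^r$. Hence $\mathsf{SD}(P_B,P_U)\ge1-O(e^{-\Omega(\alpha^2r)})$.
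- For $B'\in\mathcal K$, the conditional probability of $B'^{\,r}$ is at most $2^{-r(H+3\alpha/2)}$ up to that error. The leftover hash lemma gives $\mathsf{SD}(P_{B'},P_U)\le O(e^{-\Omega(\alpha^2r)})$.

Choose $r=\lceil(c_1s/\alpha)^3\rceil$ for a sufficiently large constant $c_1$. Then $\alpha^2r\ge r^{1/3}$, and $P_B,P_U$ have samplers of size $r^{O(1)}$. By (D), a circuit of size $r^{O(1)}$ distinguishes them with advantage $r^{-O(1)}$. It therefore distinguishes $P_B$ from every $P_{B'}$ with $B'\in\mathcal K$, with at least half that advantage.

*Step 2: a single test.* By a hybrid argument over the copies, each $B'\in\mathcal K$ has a circuit of size $r^{O(1)}$ that accepts $(X,B)$ with probability at least $\beta$ more than it accepts $(X,B')$. Here $\beta=r^{-O(1)}$ does not depend on $B'$. By the minimax theorem, one mixture of such circuits works for all of $\mathcal K$. An average of $O(s/\beta^2)$ circuits drawn from the mixture approximates it within $\beta/4$ on all inputs. We obtain a polynomial-size circuit whose acceptance probability $g$ satisfies
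$$\mathbb E\,g(X,B)-\mathbb E\,g(X,B')\ge\beta/2\qquad\text{for all }B'\in\mathcal K. \tag{3}$$

*Step 3: a predictor.* For $\lambda\ge0$, let $B_\lambda$ have conditional law $\rho_\lambda(b|x)\propto2^{\lambda g(x,b)}$. Expanding the logarithm gives
$$0\le\mathbb E[-\log\rho_\lambda(B|X)]=H(B_\lambda|X)-\lambda\big(\mathbb E\,g(X,B)-\mathbb E\,g(X,B_\lambda)\big). \tag{4}$$
We have $B_0\in\mathcal K$, while (3) and (4) exclude $B_\lambda\in\mathcal K$ for $\lambda>2/\beta$. By continuity, some $\lambda\le2/\beta$ has $H(B_\lambda|X)=H+2\alpha$.

For this $\lambda$, the cross-entropy in (4) is at most $H+2\alpha$. Thus the expected KL divergence from the true conditional law to $\rho_\lambda$ is at most $2\alpha$. Pinsker's inequality gives
$$\mathbb E|\rho_\lambda(1|X)-\pi(X)|\le\sqrt\alpha=1/(2k).$$
Finally, $\rho_\lambda(1|x)$ is $O(\lambda)$-Lipschitz in $g(x,0)$ and $g(x,1)$. Estimating these two numbers by repetition implements it within $1/(2k)$ in polynomial size. ∎

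*Proof of Lemma 4.2.* Apply the learner to a family $\{P_0,P_1\}$ with distance at least $1/2$. From $t$ samples it identifies the correct member with probability at least $3/4$. A hybrid argument gives a one-sample distinguisher with advantage $1/(2t)$, which proves (D).

Given a $\mathbf{PromiseQCMA}$ instance, let $\mathcal D(z)$ output the verifier's decision on witness $z$, amplified to error $2^{-r}$. The learner's sample size $t$ is polynomial in $r$ and the instance length. We can therefore choose a polynomially bounded $r$ with $t2^{-r}\le1/20$. Give the learner $t$ ones, receive $h$, and output a sample of $\mathcal D(h)$.

On a yes-instance, the learner's input is within $1/20$ of $t$ samples from $\mathcal D(z)$ for a good witness $z$. So with probability at least $0.7$, it returns an $h$ that is accepted with probability at least $0.7$. On a no-instance, we accept with probability at most $1/20$. Repetition completes the proof. ∎

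*Proof of Lemma 4.3.* Let $\kappa=1/(5mk)$. Let $X$ be the first $|u|$ bits of $\mathcal D(z)$, let $B$ be the next bit, and let $\pi$ be its conditional probability. For a circuit $C$ with acceptance probability $a(\cdot)$, put
$$L(C)=\mathbb E(a(X)-B)^2=\mathbb E(a(X)-\pi(X))^2+\mathbb E[\pi(X)(1-\pi(X))].$$
This is the probability that two independent runs of $C$ on $X$ both disagree with $B$, so it can be estimated in QPT. By (P), some circuit within a fixed polynomial size bound makes the first term on the right at most $\kappa^2$.

Apply Lemma 3.3(3) to $2-L(C)$. With probability at least $1-\kappa$, it finds a circuit within that size bound whose loss is within $\kappa^2$ of the minimum. Such a circuit satisfies $\mathbb E|a(X)-\pi(X)|\le\sqrt2\,\kappa$.

With probability $2\kappa$, $\mathsf{Next}$ outputs a uniform bit. Otherwise it performs this search afresh and runs the resulting circuit on $u$. The search depends on $u$ only through its length. By convexity, the overall acceptance probability $\hat\pi(u)$ satisfies
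$$\mathbb E|\hat\pi(X)-\pi(X)|\le2\kappa+\kappa+\sqrt2\,\kappa\le5\kappa.$$
Lemma 2.2 now gives $\mathsf{SD}(q_z,\mathcal D(z))\le5m\kappa=1/k$. ∎

### 4.2 Learners with a $\mathbf{QC\Sigma}_2$ Oracle

*Proof of Theorem 1.2.* Assume (N), and hence (P). We construct an agnostic learner, which is in particular a realizable learner. Let $\epsilon'=\epsilon/4$.

We first show that any two members $P_0,P_1$ of $\mathcal D$ have a distinguisher of size at most $s'=\mathrm{poly}(|\mathcal D|,1/\epsilon)$ with advantage at least $\mathsf{SD}(P_0,P_1)-\epsilon'$. Apply (P) to a uniform bit $B$ and $X\gets P_B$. Repetition gives an estimate $\tilde\pi$ with $\mathbb E|\tilde\pi-\pi|\le2/k$. The test $\tilde\pi>1/2$ has advantage $2\,\mathbb E[(2\pi-1)\mathbf 1_{\tilde\pi>1/2}]$, whereas $\mathsf{SD}(P_0,P_1)=2\,\mathbb E(2\pi-1)_+$. The difference is at most $4\,\mathbb E|\tilde\pi-\pi|\le8/k$, so $k=\lceil8/\epsilon'\rceil$ suffices.

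Draw $t=O((s'+\log(1/\delta))/\epsilon^2)$ samples. Following the minimum-distance method [Yat85], define
$$\Delta(h)=\max_{|C|\le s'}\Big|\Pr[C(\mathcal D(h))=1]-\frac1t\sum_i\Pr[C(x_i)=1]\Big|.$$
With probability at least $1-\delta$, an optimal $z^*$ has $\Delta(z^*)\le\mathsf{Opt}+\epsilon'$.

The quantity $(1+\Delta(h))/2$ is a maximum, over $C$ and a sign, of acceptance probabilities of a quantum circuit. Prefix search with the oracle therefore finds $h$ with $\Delta(h)\le\min_z\Delta(z)+\epsilon'$. By the first step,
$$\mathsf{SD}(\mathcal D(h),\mathcal D(z^*))\le\Delta(h)+\Delta(z^*)+\epsilon'\le2\mathsf{Opt}+\epsilon.$$
Hence $\mathsf{SD}(\mathcal T,\mathcal D(h))\le3\mathsf{Opt}+\epsilon$. ∎

### 4.3 Classical Learners

*Proof of Theorem 1.4.* Suppose that $\mathbf{SampBQP}=\mathbf{SampBPP}$. Applying this to the problem of sampling $\mathcal D(z)$ on input $(\mathcal D,z)$, we can efficiently construct a classical family that is $\epsilon/5$-close to $\mathcal D$ for every $z$. Theorem 1.3 with accuracy $\epsilon/5$ then gives an optimal $\mathrm{PPT}^{\mathbf{NP}}$ learner for quantum families. This proves the first assertion, and also $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate.

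Assume item 1. Theorem 1.3 gives $\mathbf{NP}\subseteq\mathbf{BPP}$. Next, take an amplified circuit for a $\mathbf{PromiseBQP}$ instance. For $z\in\{0,1\}$, let $\mathcal D(z)$ output 1 exactly when that circuit outputs $z$. As in Lemma 4.2, the learner run on all-one samples returns the correct $z$ with probability at least $0.7$. Hence $\mathbf{PromiseBQP}=\mathbf{PromiseBPP}$.

A PPT learner is also a QPT learner, so Lemmas 4.1–4.3 provide $\mathsf{Next}$. Its acceptance probability can now be estimated classically, on every input, to any inverse-polynomial error. Generate bits with these estimated probabilities. By Lemmas 2.2 and 4.3, this simulates any quantum sampler within $\epsilon$, in time polynomial in its size and $1/\epsilon$. Thus $\mathbf{SampBQP}=\mathbf{SampBPP}$. ∎

## 5 Separating KL Divergence from Statistical Distance

We use the following restriction lemma. It controls the whole output distribution on every remaining input.

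**Lemma 5.1.** *Let $\mathcal A$ make $T$ quantum queries to an $N$-bit string. Fix $x\in\{0,1\}^N$, $\theta\in(0,1)$ and an integer $d\ge1$. Include each coordinate in $S$ independently with probability $p\le\theta^2/(88T^2d)$. With probability at least $1-3\cdot2^{-d}$, there is a decision tree of depth at most $d$, with distributions at its leaves, whose value is within $\theta$ of $\mathcal A^y$ for every $y$ that agrees with $x$ outside $S$.*

*Proof of Theorem 1.5.* Oracle strings that begin with 0 are unconstrained and form a set $A$. Among the strings that begin with 1, we reserve the following ones, all of length $10\ell^2$, for each oracle circuit $C$ of size $\ell$.

- If $C$ is deterministic, one string, whose oracle bit must say whether $C$ is satisfiable.
- If $C$ is a quantum sampler, a table indexed by $r\in\{0,1\}^{2\ell}$ and an output position. A uniformly random row must be within distance $2/\ell$ of the output of $C$.

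Call an initial segment of the oracle *consistent* if it meets these requirements. A circuit of size $\ell$ queries only strings of length at most $\ell$. Also, every distribution on at most $\ell$ bits is within $2^{-\ell}$ of a function of $2\ell$ uniform bits. So a consistent segment can always be extended consistently. Since circuits can be padded, every consistent oracle has $\mathbf P=\mathbf{NP}$ and $\mathbf{SampBQP}=\mathbf{SampBPP}$.

We diagonalize so that $\mathcal L=\{1^n:|A\cap\{0,1\}^n|\text{ is odd}\}$ is outside $\mathbf{BQP}$. Fix a quantum machine with running time $n^k$, and choose $n$ large and beyond the segment defined so far. Extend the segment consistently through length $n$, leaving the $N=2^{n-1}$ bits of $A$ at length $n$ as variables. At the greater lengths defined in this stage, $A$ is empty.

Let $L_j=n^{2^j}$. We show the following by induction on $j\le\lceil\log_2k\rceil$.

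> There is a restriction leaving at least $N/\mathrm{poly}(n)$ variables free, and a decision tree of depth $\mathrm{poly}(n)$ for each oracle string of length at most $L_j$, such that every assignment to the free variables gives a consistent segment.

The case $j=0$ is immediate. A reserved string of length at most $L_{j+1}$ concerns a circuit of size at most $L_j$. Substitute the existing trees into its oracle gates. A quantum sampler becomes an algorithm making $\mathrm{poly}(n)$ queries to the free variables. A satisfiability question becomes a DNF of width $\mathrm{poly}(n)$. There are at most $2^{L_j+1}$ circuits of each kind.

Take $d=L_j+10$ and $\theta=1/L_j$. Apply a random restriction with sufficiently small $p=1/\mathrm{poly}(n)$. By Lemma 2.4, Lemma 5.1 with uniform $x$, and a union bound, all these objects have trees of depth at most $d$, except with probability $2^{-7}$. With high probability, at least a $p/2$ fraction of the free variables stays free. Fix a restriction with both properties, and replace each leaf distribution by a table that approximates it. This completes the induction. The number of steps is constant, so all bounds remain polynomial.

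On input $1^n$, the machine now makes $\mathrm{poly}(n)$ queries to $2^n/\mathrm{poly}(n)$ free variables. Bounded-error computation of the parity of $N'$ bits needs at least $N'/2$ quantum queries [BBC+01]. So some assignment makes the machine fail. Fix that assignment and continue with the next machine.

Relative to the resulting oracle, $\mathcal L\in\mathbf P^{\mathbf{PP}}\setminus\mathbf{BQP}$, and hence $\mathbf{PP}\neq\mathbf{BQP}$.

Section 3 and the implication $3\Rightarrow2$ of Theorem 1.4 relativize, with oracle gates allowed in the families. This gives the learner in statistical distance. Finally, [HHM25] prove that $\mathbf{PP}\neq\mathbf{BQP}$ implies hardness of finding $h$ with $D_{\rm KL}(\mathcal T\,\|\,\mathcal D(h))$ within an additive inverse polynomial of the optimum, for some full-support quantum family. Their proof uses $\mathbf{PP}=\mathbf{PostBQP}$ and runs the $\mathbf{PostBQP}$ machine as a subroutine, so it also relativizes. ∎

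*Proof of Lemma 5.1.* Let $\kappa=\theta^2/(4T^2)$ and $\tau=\kappa/(2d)$, so that $p\le\tau/11$. The tree starts with $u=x$ and an empty set $E$ of examined coordinates. While some $i\notin E$ has $w_u(i)\ge\tau$, it adds the least such $i$ to $E$. If $i\in S$, it also queries $y_i$ and sets $u_i=y_i$. When no such coordinate remains, it outputs the distribution $\mathcal A^u$. We declare failure if it reaches a $d$th query.

Fix the sequence of query answers $\sigma\in\{0,1\}^d$, and reveal membership in $S$ only as coordinates are examined. The string $u$ is unchanged between queries, so each query is reached after at most $1/\tau$ further examinations. The probability of a $d$th query is therefore at most
$$\binom{\lfloor d/\tau\rfloor}{d}p^d\le(ep/\tau)^d\le4^{-d}.$$

Suppose that the process stops earlier. Every coordinate outside $E$ has weight below $\tau$, and still belongs to $S$ independently with probability $p$. Since $e^a-1\le2a$ on $[0,1]$,
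$$\mathbb E\exp\big(w_u(S\setminus E)/\tau\big)\le e^{2p/\tau}\le2.$$
Thus $w_u(S\setminus E)>\kappa$ has probability at most $2e^{-2d}\le2\cdot4^{-d}$.

A union bound over $\sigma$ excludes both bad events for all answer sequences, except with probability $3\cdot2^{-d}$. At the leaf reached by $y$, the strings $u$ and $y$ differ only inside $S\setminus E$. Lemma 2.3 bounds the error by $2T\sqrt\kappa=\theta$. ∎
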